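\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{adv}{Advantage}
\newtheorem{contr}{Contribution}
\title{A Short Proof of the Statistical Formulas for F Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Abstract: Jiang (2020) showed that the sample Tversky index, which includes every F measure, is asymptotically normal, and bounded its asymptotic variance over all prediction rules. We obtain both results from one scalar residual. The limit law follows from an exact identity, and the bound from multiplying two one-line inequalities.

\medskip
MSC-class: 62F12, 62P99

\section{Introduction}

An F measure summarizes how well a rule $A\in\{0,1\}$ predicts a label $Z\in\{0,1\}$. It is a weighted harmonic mean of the precision $E(ZA)/EA$ and the recall $E(ZA)/EZ$:
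$$
\phi_\beta=\frac{(1+\beta^2)E(ZA)}{EA+\beta^2EZ}.
$$
For instance, Jiang (2020) estimates $\phi_{0.5}$ by 0.861 from 535 orange juice purchases, where $Z$ is the brand bought. Proposition 1 of that paper attaches a standard error to such an estimate. It also bounds the standard error whatever the rule, so that a sample size can be chosen before the rule is known. The first part is proved by the bivariate delta method. The second is proved by a chain of estimates that passes through the auxiliary quantity $\max\{aEA,bEZ\}$, where $a$ and $b$ are the weights of the two kinds of error.

{\em How much of this is needed?} We show that both the delta method and the auxiliary quantity can be dropped.

Other proofs of the limit law also use the delta method. Yuan and Jiang (2025) apply it in three dimensions to general performance measures. For $\phi_1$, Lam, Gopal and Qian (2023) review a derivation that applies it to a binomial proportion. Our starting point is instead the classical identity that writes the error of a ratio estimator through an average of residuals (e.g., Cochran 1977, Chapter 6). This view of F measures is not new either: Sawade, Landwehr and Scheffer (2010) study their variance as ratio estimators, and Puthiya Parambath, Usunier and Grandvalet (2014) use the linearity of their level sets to optimize them.

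According to Jiang (2026), worst-case variance bounds for $\phi_\beta$ also appear in Jiang and Yuan (2026). We have not been able to consult that work, and our comparisons do not cover it.

This note contributes the following.

\begin{contr}
We give a short and complete proof of Jiang's proposition for the index of Tversky (1977), with arbitrary positive weights. The residual that gives the limit law also gives the variance bound, because one number, the length of an interval containing the residual, controls both its variance and $EZ$.
\end{contr}

\begin{contr}
As a by-product, we find the best constant in the bound for every F measure. In view of the work just mentioned, we claim no priority for this constant.
\end{contr}

\section{Main results}

\subsection{Formulas}

\begin{prop}[Jiang 2020]
Let $(Z_i,A_i)$, $i\ge1$, be independent copies of $(Z,A)\in\{0,1\}^2$, with $E(ZA)>0$. Write $E_n$ for the average over the first $n$ copies. For $a,b>0$, put
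$$
\tau_n(a,b)=\frac{E_n(ZA)}{E_n(ZA)+aE_n(A(1-Z))+bE_n(Z(1-A))}.
$$
Define $\tau(a,b)$ in the same way with $E$ in place of $E_n$, and put
$$
\nu(a,b)=\frac{\tau(a,b)^4}{E(ZA)}\Big\{\tau(a^2,b^2)^{-1}-1+[\tau(a,b)^{-1}-1]^2\Big\}.
$$

(i) As $n\to\infty$, the law of $\sqrt n\,(\tau_n(a,b)-\tau(a,b))$ tends to $N(0,\nu(a,b))$.

(ii) Let $m=\max\{a,b\}$. Every rule $A$ satisfies
$$
\nu(a,b)\le\frac{V(m)}{bEZ},\qquad V(m)=\tau_o(1-\tau_o)(1-\tau_o/c)^2.
$$
Here $c=1/(1-m)$, and $\tau_o$ is $\tau_-$ if $c>1$ and $\tau_+$ if $c<0$, where
$$
\tau_\pm=\big(3+2c\pm\sqrt{4c^2-4c+9}\,\big)/8.
$$

(iii) To four decimals,
\begin{center}
\begin{tabular}{llllll}
$m$&.5&.6&.7&.8&.9\\
$V(m)$&.1549&.1695&.1861&.2050&.2262
\end{tabular}
\end{center}
\end{prop}

\begin{rem}
The F measures are the case $a+b=1$: we have $\phi_\beta=\tau(a,1-a)$ for $a=1/(1+\beta^2)$.
\end{rem}

\begin{rem}
The condition $E(ZA)>0$ is implicit in the original statement, since $\nu(a,b)$ is undefined without it. The denominator of $\tau_n(a,b)$ vanishes with probability at most $(1-E(ZA))^n\to0$, so the value assigned on that event does not matter. We read $N(0,0)$ as the point mass at $0$. At $m=1$, where $c$ is undefined, we set $V(1)=1/4$, and the proof covers this case too.
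\end{rem}

\begin{cor}
If $\tau(a,b)<1$ and $z$ is the standard normal quantile of order $1-\alpha/2$, then $\tau_n(a,b)\pm z\sqrt{\nu_n(a,b)/n}$ covers $\tau(a,b)$ with probability tending to $1-\alpha$. Here $\nu_n$ is the sample version of $\nu$.
\end{cor}

This is Jiang's confidence interval. It follows from (i) because $\nu_n(a,b)\to\nu(a,b)>0$ in probability.

\subsection{Advantages}

The proof in Section 3 has three advantages.

\begin{adv}
Part (i) uses only the one-dimensional central limit theorem. There is no Taylor remainder, gradient or covariance matrix. The variance computation, which the original proof leaves to the reader, takes one line.
\end{adv}

\begin{adv}
Part (ii) is the product of two inequalities, each the expectation of a fact about a single observation. The original proof inserts $\max\{aEA,bEZ\}$, rewrites the index through the marginal means, splits $aEA+bEZ$ into a maximum and a minimum, and simplifies the resulting rational function. None of these steps is needed, and $EA$ never appears.
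\end{adv}

The first of our two inequalities is equivalent to Jiang's first estimate, and the second to the part of Jiang's second estimate that concerns $EZ$. The quartic to which they lead is also Jiang's. What changes is how they are obtained and combined.

\begin{adv}
The proof shows where the bound loses. Keeping its two factors exact gives the following refinement, which is not used in proving Proposition 1.
\end{adv}

\begin{prop}
In the setting of Proposition 1, let $a,b\le1$. Then
$$
\nu(a,b)\le \frac{V(b)}{bEZ}.
$$
For each value of $EZ>0$, some joint law of $(Z,A)$ gives equality.
\end{prop}

\subsection{Example application}

Take $\phi_{0.5}=\tau(0.8,0.2)$, and suppose that the asymptotic standard error $\sqrt{\nu(a,b)/n}$ must be at most $0.01$ for every rule. Using $V(0.8)\approx0.2050$, Jiang (2020) plans for $nEZ\ge10250$ expected positive cases. By Proposition 2, the exact requirement is
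$$
nEZ\ \ge\ \frac{V(0.2)}{0.2\times0.01^2},\qquad V(0.2)\approx0.121452,
$$
so 6073 are enough.

\section{Proofs of the propositions}

\subsection{Proof of Proposition 1}

Write $t=\tau(a,b)$ and $\nu=\nu(a,b)$. Let
$$
X=ZA,\qquad Y=aA(1-Z)+bZ(1-A),\qquad d=E(X+Y),
$$
so that $EX=dt$ and $EY=d(1-t)$. Define the residual
$$
W=(1-t)X-tY.
$$
Since $XY=0$, its positive and negative parts are $W^+=(1-t)X$ and $W^-=tY$. Both have mean $dt(1-t)$, so $EW=0$.

\medskip
For (i): We have the exact identity
$$
\sqrt n\,(\tau_n(a,b)-t)=\frac{\sqrt n\,E_nW}{E_n(X+Y)}.
$$
The numerator tends in law to $N(0,EW^2)$ by the central limit theorem, and the denominator tends to $d>0$ by the law of large numbers. By Slutsky's lemma, the ratio tends in law to $N(0,EW^2/d^2)$. Squaring $Y$ squares its weights, so $\tau(a^2,b^2)^{-1}-1=EY^2/EX$. As $EX=dt$,
\begin{equation}\label{var}
\nu=\frac{t^4}{EX}\left\{\frac{EY^2}{EX}+\frac{(1-t)^2}{t^2}\right\}
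=\frac{t^2EY^2+(1-t)^2EX}{d^2}=\frac{EW^2}{d^2}.
\end{equation}

\medskip
For (ii): The residual lies in $[-mt,\,1-t]$, an interval of length $r=1-t+mt$. Hence $W^2\le(1-t)W^++mt\,W^-$. Also $bZ\le mX+Y$, since the right side is $m$ or $b$ when $Z=1$. Taking expectations gives
$$
EW^2\le rd\,t(1-t),\qquad bEZ\le rd.
$$
Multiply these and divide by $d^2$:
$$
\nu\,bEZ\le t(1-t)(1-t+mt)^2=:f_m(t).
$$

It remains to check that $V(m)$ is the maximum of $f_m$ on $[0,1]$. This is clear for $m=1$. Otherwise $1-x+mx=1-x/c$ is positive on $[0,1]$, and
$$
f_m'(x)=(1-x/c)\,q(x)/c,\qquad q(x)=4x^2-(3+2c)x+c.
$$
Since $f_m$ vanishes at $0$ and $1$ and is positive in between, its maximizer is one of the roots $\tau_\pm$ of $q$. If $c>1$, then $q(1)=1-c<0$, so $\tau_+>1$. If $c<0$, then $q(0)=c<0$, so $\tau_-<0$. In each case the root that remains is $\tau_o$.

\medskip
For (iii): The five values of $m$ give, in order,
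$$
\tau_o=\frac{7-\sqrt{17}}8,\quad\frac{8-\sqrt{24}}8,\quad\frac5{12},\quad\frac{13-\sqrt{89}}8,\quad\frac{23-\sqrt{369}}8,
$$
and the table lists $f_m(\tau_o)$.

Q.E.D.

\subsection{Proof of Proposition 2}

Keep the notation above. If $t=1$, then $\nu=0$. Otherwise let $s=aE(A(1-Z))/EY\in[0,1]$ be the share of $EY$ due to false positives. Then $EY^2=(sa+(1-s)b)EY$ and $bEZ=bEX+(1-s)EY$. So (\ref{var}) gives $\nu\,bEZ=t(1-t)uv$, where
$$
u=1-t+t(sa+(1-s)b),\qquad v=bt+(1-s)(1-t).
$$
Put $x=\min\{t,1-t\}$ and $\rho=1-(1-b)x$. The sum $u+v$ is affine in $s$. At $s=0$ it equals $2(1-(1-b)t)\le2\rho$, because $x\le t$. At $s=1$ it equals $1-(1-a)t+bt\le1+b\le2\rho$, because $x\le1/2$. Therefore $uv\le(u+v)^2/4\le\rho^2$, and
$$
\nu\,bEZ\le x(1-x)\rho^2=f_b(x)\le V(b).
$$

For equality, take $A=ZB$, where $B$ is independent of $Z$ and Bernoulli with mean $p\in(0,1)$. Then $s=0$, so $\nu\,bEZ=f_b(t)$. As $p$ varies, $t=p/(p+b(1-p))$ takes every value in $(0,1)$, including the maximizer of $f_b$.

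Q.E.D.

\section*{References}

\begin{description}

\item Cochran, W. G. (1977). Sampling Techniques, 3rd edition. New York: Wiley.

\item Jiang, W. (2020). Statistical Formulas for F Measures. arXiv:2012.14894.

\item Jiang, W. (2026). Statistical Views on Average Precision: Confidence Intervals and Test-Set Sizes. arXiv:2612.21154.

\item Jiang and Yuan (2026). As cited in Jiang (2026), Section 1.

\item Lam, K. F. Y., Gopal, V. and Qian, J. (2023). Confidence Intervals for the $F_1$ Score: A Comparison of Four Methods. arXiv:2309.14621.

\item Puthiya Parambath, S. A., Usunier, N. and Grandvalet, Y. (2014). Optimizing F-Measures by Cost-Sensitive Classification. Advances in Neural Information Processing Systems 27.

\item Sawade, C., Landwehr, N. and Scheffer, T. (2010). Active Estimation of F-Measures. Advances in Neural Information Processing Systems 23.

\item Tversky, A. (1977). Features of Similarity. Psychological Review 84, 327--352.

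\item Yuan, Z. and Jiang, W. (2025). Confidence Intervals for Evaluation of Data Mining. arXiv:2502.07016.

\end{description}

\end{document}
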